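\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{L}_{\mathrm{Sym}}}
\newcommand{\Pool}{\mathcal{L}_{\mathrm{Pool}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tz}{\tilde z}
\newcommand{\tc}{\tilde c}
\newcommand{\ts}{\tilde s}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\simi}{sim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Three Dimensions Suffice: Encoding Size and Identifiability\\ in Multimodal Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

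\begin{document}
\maketitle

\begin{abstract}
Identifiability results for multimodal contrastive learning separate content from style by matching the encoding size to the number of content factors. These results concern a surrogate loss and exactly invariant content. We study the symmetric InfoNCE loss itself, in a model where every factor is perturbed, and find that the encoding size does not play this role. If $n$ latent factors are perturbed by Gaussian noise, then two encoders with \emph{three} output dimensions come within $n\log n+O(n)$ nats of the best possible critic. The bound is uniform in the latent distribution, the mixing functions, the noise covariance and the batch size, so it stays fixed while the mutual information diverges. It is optimal up to a factor $2+o(1)$. As a consequence, there are simple models in which every near-minimizer encodes style, however close content is to being invariant. We then trace this failure to the choice of negatives. When negatives are pooled from both modalities, near-minimizers identify content up to an isometry and discard style in the limit of small content noise, and the optimal loss has an elbow at the number of content factors. This holds for non-Gaussian noise and for style that is discrete, strongly correlated across modalities, or caused by content.
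\end{abstract}

\section{Introduction}

Multimodal contrastive learning trains one encoder per modality to tell matched observations from unmatched ones \citep{Oord2018,Radford2021}. A leading explanation of its success is that it recovers the latent factors which the modalities have in common. \citet{Daunhawer2023}, extending \citet{Kuegelgen2021}, make this precise in a model with invariant \emph{content}, changing \emph{style} and modality-specific variables. Their theorem states that minimizers of an alignment and entropy objective identify content when the encoding size equals the number of content factors.

Their work also suggests a wider picture. A wide encoder captures any shared factor, a narrow one keeps only the most reliable factors, and the number of content factors appears as an elbow in the loss. Their theorem does not establish this picture, because it assumes exact invariance and replaces the contrastive loss by a surrogate. They leave open what can be identified when all factors are only stochastically shared, and how to estimate the number of content factors.

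We address both questions for contrastive losses with unrestricted encoders, and the answer depends on where the negatives come from. With the usual cross-modal negatives, the picture is false. Three dimensions capture all but a bounded amount of the information in any given number of noisy factors. Reducing the encoding size from $n$ to $k\ge 3$ costs at most $\log(n/k)+O(1)$ nats per factor, which is cheaper than dropping a factor whose noise is small. The construction uses two distinct encoders whose outputs lie far apart. With negatives from both modalities this option disappears, and the picture becomes a theorem.

Section~\ref{sec:prelim} introduces the losses and Section~\ref{sec:model} the generative process. Section~\ref{sec:results} states the bound for three dimensions, its converse, and the identifiability theorem for pooled negatives. We then review related work (Section~\ref{sec:related}) and discuss scope and limitations (Section~\ref{sec:discussion}). The proofs are in Appendix~\ref{app:theory}.

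\section{Preliminaries}\label{sec:prelim}

\subsection{Identifiability}

An encoder \emph{block-identifies} a group of latent variables if its output is an invertible function of that group \citep{Kuegelgen2021}. This asks for two things: the group can be read off the encoding, and the other variables have no effect on it. We measure both quantitatively. Since the infimum of a contrastive loss need not be attained, we study near-minimizers.

Logarithms are natural, $H$ denotes differential entropy and $I$ mutual information. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Var$ for the trace of the covariance, and $\log_+=\max(\log,0)$. An encoder of size $k$ is a Borel map $g_i$ into $\R^k$ with $\E|g_i(x_i)|^2<\infty$.

\subsection{Contrastive learning}

Let $P$ be the law of a pair $(x_1,x_2)$ and $P_\otimes$ the product of its marginals. For a critic $\psi(x_1,x_2)$ and $K$ independent pairs $(x_1^j,x_2^j)$, the InfoNCE loss in one direction is
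\begin{equation}\label{eq:nce}
\E\Big[-\psi(x_1^1,x_2^1)+\log\frac1K\sum_{j=1}^K e^{\psi(x_1^1,x_2^j)}\Big].
\end{equation}
For $K=\infty$, the average over $j$ is replaced by an expectation over an independent copy of $x_2$. The symmetric loss $\Sym^K$ is the mean of \eqref{eq:nce} and its counterpart with the modalities exchanged. A pair of encoders defines the critic
\[
\psi(x_1,x_2)=\simi(g_1(x_1),g_2(x_2)),\qquad \simi(u,v)=-\tfrac12|u-v|^2 .
\]
Up to the factor $\frac12$, this is the similarity from which \citet{Daunhawer2023} derive their surrogate. That factor, like any temperature, can be absorbed into the encoders.

Suppose $I(x_1;x_2)<\infty$. Among all critics, each direction is minimized by $\iota=\log(dP/dP_\otimes)$, and $\Sym^\infty(\iota)=-I(x_1;x_2)$. The \emph{excess loss} is
\[
\Delta_K(g_1,g_2)=\Sym^K(g_1,g_2)-\Sym^K(\iota)\ge0 .
\]

We also consider a loss whose denominator contains the encodings of both modalities. Let $\mu_K$ be the empirical distribution of the $2K$ encodings in a batch, and let $\mu_\infty$ be the average of the laws of $g_1(x_1)$ and $g_2(x_2)$. The \emph{pooled} loss is
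\begin{equation}\label{eq:pool}
\Pool^K(g_1,g_2)=\tfrac12\E|g_1(x_1)-g_2(x_2)|^2+\E\int\log\Big(\int e^{\simi(u,v)}\mu_K(dv)\Big)\mu_K(du).
\end{equation}
These are the negatives used by SimCLR \citep{Chen2020}, except that the anchor stays in its own denominator. If the two encodings have the same law, then $\Pool^\infty=\Sym^\infty$.

\section{Generative process}\label{sec:model}

\subsection{Latent variable model}

We use the model of \citet{Daunhawer2023} without requiring that content be invariant:
\begin{equation}\label{eq:model}
x_1=f_1(c,s,m_1),\qquad x_2=f_2(\tc,\ts,m_2).
\end{equation}
Here $c,\tc\in\R^{n_c}$ are the two versions of content and $s,\ts$ are the two versions of style. The modality-specific variables $m_1,m_2$ are independent of each other and of the remaining latents. All variables take values in standard Borel spaces. The mixing functions $f_1,f_2$ are arbitrary Borel injections, so they have Borel inverses on their ranges.

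\subsection{Relation between modalities}

Our first result does not distinguish content from style. For it we take $s,\ts\in\R^{n_s}$ and write $z=(c,s)$, $\tz=(\tc,\ts)$ and $n=n_c+n_s$.

\begin{assumption}[Continuous perturbations]\label{as:cont}
The vectors $z$ and $\tz$ have finite moments of all orders. The vector $\tz$ has a bounded density, and it has a conditional density given $z$ with finite entropy $H(\tz\mid z)$.
\end{assumption}

For the identifiability theorem, content is the block whose perturbation is small.

\begin{assumption}[Approximate content invariance]\label{as:content}
Content takes values in a bounded open convex set $\Omega$ and has a density $p$ that is continuous and positive on $\overline\Omega$. Moreover $\tc=c+\sigma\eps$, where $\eps$ is independent of $(c,s,\ts)$, has mean zero and identity covariance, and has a law that is not singular with respect to Lebesgue measure.
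\end{assumption}

Any other nondegenerate noise covariance reduces to this case by a linear change of the content coordinates. The noise may leave each coordinate unchanged with positive probability.

\begin{assumption}[Style changes]\label{as:style}
There is $\rho\in[0,1)$ such that, conditionally on $c$, every square-integrable real function of $s$ has correlation at most $\rho$ with every such function of $\ts$. The conditional law of $\ts$ given $c$ is continuous in $c\in\overline\Omega$ in total variation.
\end{assumption}

Style may thus be discrete or continuous, it may depend on content, and $\rho$ may be arbitrarily close to one. The assumption covers the style mechanism simulated by \citet{Daunhawer2023}, in which $s$ is Gaussian with mean affine in $c$ and each coordinate receives Gaussian noise with probability $\pi>0$. Indeed, let $\rho_0<1$ be the maximal correlation when all coordinates are perturbed. Revealing which coordinates were perturbed shows that one can take $\rho^2=1-\pi^{n_s}(1-\rho_0^2)$.

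\section{Identifiability results}\label{sec:results}

We measure the influence of style by resampling it in one modality.

\begin{definition}[Style effect]
Let $x_2'=f_2(\tc,\ts',m_2')$, where $(\ts',m_2')$ is drawn afresh from the conditional law of $(\ts,m_2)$ given $(c,\tc)$. The style effect of a pair of encoders is the random variable
\[
S=\simi(g_1(x_1),g_2(x_2))-\simi(g_1(x_1),g_2(x_2')).
\]
\end{definition}

If either encoding is a function of $(c,\tc)$ alone, then $S$ has a symmetric distribution, and in particular $\Pr(S>0)\le\frac12$.

\subsection{Cross-modal negatives}

\begin{theorem}[Three dimensions suffice]\label{th:three}
There is an absolute constant $C$ such that the following holds for every encoding size $k\ge3$ and every batch size $K\in\mathbb N\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:cont}, with $r=(\E|\tz-z|^{4n})^{1/(4n)}$,
\[
\inf_{g_1,g_2}\Delta_K(g_1,g_2)\le n\log(C\sqrt n\,r)-H(\tz\mid z).
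\]
\item[(ii)] Let $\tz=z+D\eps$, where $z$ has any law with finite moments of all orders, $D$ is any invertible matrix, and $\eps\sim\mathcal N(0,I_n)$ is independent of $z$. Then
\[
\inf_{g_1,g_2}\Delta_K(g_1,g_2)\le n\log_+(n/k)+Cn .
\]
\end{enumerate}
\end{theorem}

The scale of the noise cancels between the two terms in (i). For additive noise $D\eps$ of any shape, applying (i) to $D^{-1}z$ and $D^{-1}\tz$ gives a bound that depends only on the law of $\eps$. In contrast, if $z\sim\mathcal N(0,I_n)$ and $D=\sigma I_n$, then encoders of size $k<n$ that are linear in the latents have $\Delta_\infty\ge(n-k)\log(1/\sigma)$ by data processing. Keeping the best $k$ factors is therefore suboptimal by an unbounded amount.

The proof arranges the latent space along a line so that most points are close in rank to their perturbed copies. Such an arrangement has seams where the rank jumps. However, the first encoder knows when its input is near a seam and can lower its confidence there. Two dimensions carry a rank and a confidence. The third moves the modalities far apart, which frees the Euclidean similarity from the norms of the other two coordinates.

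For finite $K$ the loss is continuous in the $L^2$ norm of the encoders. The theorem then also holds for any dense class of encoders, such as bounded smooth maps on Euclidean observations. Placing bounded encodings on a large sphere gives the same bound, for finite $K$, with cosine similarity, a free temperature and one more dimension.

The order $n\log n$ cannot be improved at any fixed encoding size.

\begin{theorem}[Converse]\label{th:converse}
For every $k$ there is a constant $C_k$ with the following property. Let $n\ge2$, let $x_1=z$ and $x_2=z+\sigma\eps$ for independent $z,\eps\sim\mathcal N(0,I_n)$, and let $0<\sigma^2\le(\log n)/n$. Then all encoders of size $k$ satisfy
\[
\Delta_\infty(g_1,g_2)\ge\frac n2\log\frac n{\log n}-C_kn .
\]
\end{theorem}

Theorem~\ref{th:three} constructs particular encoders, but it constrains every near-minimizer, since each must do about as well.

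\begin{corollary}[Style is encoded]\label{cor:style}
Let $c$ have finite moments of all orders. Let $\tc=c+\sigma\eps$ and $\ts=s+\tau\eps'$, where $\sigma,\tau>0$ and $s,\eps,\eps'$ are standard Gaussian vectors, independent of each other and of $c$. Put $I_s=I(s;\ts)=\frac{n_s}2\log(1+\tau^{-2})$. If encoders of size $k\ge3$ are within one nat of the infimum of $\Sym^\infty$ at that size, then
\[
\E\,(I_s-S)_+\le2n\log n+C'n
\]
for an absolute constant $C'$. Hence, for any $\delta>0$, there is a $\tau$ depending only on $n$ and $\delta$ such that $\Pr(S\ge I_s/2)\ge1-\delta$ for all such encoders and \emph{every} $\sigma>0$.
\end{corollary}

Take $k=n_c\ge3$, fix such a $\tau$ for some $\delta<\frac12$, and let $\sigma\to0$. The encoding size is correct and content approaches exact invariance, while the style noise stays fixed. Even so, neither encoder block-identifies content, and resampling style lowers the similarity by nearly $I_s$ or more. Moreover, the optimal losses at all sizes $k\ge3$ lie within $n\log n+Cn$ of one another, although they diverge to $-\infty$. Any elbow at $n_c>3$ has bounded height.

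\subsection{Pooled negatives}

Here we let $\sigma\to0$ with the other latent distributions held fixed.

\begin{theorem}[Identifiability without invariance]\label{th:pool}
Suppose Assumptions~\ref{as:content} and~\ref{as:style} hold, and let $K=K_\sigma\in\mathbb N\cup\{\infty\}$ satisfy $K\sigma^{n_c}\to\infty$.
\begin{enumerate}
\item[(i)] For every fixed encoding size $k$,
\[
\inf_{g_1,g_2}\Pool^K(g_1,g_2)=-\min(k,n_c)\log(1/\sigma)+O(1).
\]
For $k=n_c$, the infimum equals $\frac k2\log(2\pi e\sigma^2)-H(c)+o(1)$.
\item[(ii)] Let $k=n_c$, and let $g_1^\sigma,g_2^\sigma$ be any encoders whose loss is within $o(1)$ of the infimum. Then there are orthogonal matrices $Q_\sigma$ and vectors $b_\sigma$ such that, for $i=1,2$,
\[
\E\,|\sigma g_i^\sigma(x_i)-Q_\sigma c-b_\sigma|^2\to0
\qquad\text{and}\qquad
\E\Var\big(g_i^\sigma(x_i)\mid c,\tc\big)\to0 .
\]
Furthermore, $\E|S|\to0$.
\end{enumerate}
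\end{theorem}

The first limit in (ii) says that both encoders recover content up to the same isometry. The second involves no rescaling. It says that style and modality-specific variables disappear even at the fine scale on which the loss compares encodings. The encoders are not assumed to be smooth or invertible. By (i), each dimension up to $n_c$ lowers the loss by $\log(1/\sigma)+O(1)$ and each further dimension by $O(1)$, so the elbow determines $n_c$.

If $c$ is uniform on a cube, the model of Corollary~\ref{cor:style} satisfies the assumptions of Theorem~\ref{th:pool}. The two losses then behave in opposite ways on the same data. In this model $I(c;\tc)\ge H(c)-\frac{n_c}2\log(2\pi e\sigma^2)$, so for $k=n_c\ge3$ the two theorems also show that the encoders in Corollary~\ref{cor:style} satisfy
\[
\Pool^\infty(g_1,g_2)-\Sym^\infty(g_1,g_2)\ge I_s-n\log n-Cn-1-o(1).
\]
The left side vanishes when the two encodings have the same law. For small $\tau$ and $\sigma$, a mismatch between these laws is therefore shared by all near-minimizers of the symmetric loss.

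\section{Related work}\label{sec:related}

\paragraph{Identifiability from paired views}
\citet{Kuegelgen2021}, \citet{Daunhawer2023} and \citet{Yao2024} treat exactly invariant content with alignment and entropy objectives motivated by \citet{Wang2020}. \citet{Zimmermann2021} and \citet{Rusak2024} allow every factor to change, and recover the whole latent vector when the similarity matches the noise distribution. For Gaussian latents, \citet{Han2026} and \citet{Klindt2026} obtain linear recovery under conditions on the correlations. \citet{Gilligan2026} bound how strongly an encoder with a given alignment can represent partially preserved factors, without characterizing minimizers. Theorem~\ref{th:pool} separates one noisy block from another, with nonparametric distributions and a similarity that need not match the noise.

\paragraph{Encoding size}
For linear encoders, contrastive learning reduces to low-rank approximation \citep{Nakada2023,Baptista2025}. For nonlinear encoders, \citet{Li2026} bound the excess loss by a spectral tail, and \citet{Stuart2026} give an example in which a small encoding size forces a positive error. \citet{Gui2025} study adaptation to the intrinsic dimension when exactly aligned representations exist. \citet{Gulati2026} estimate latent dimension from the encoding size at which InfoNCE saturates, and \citet{Bangachev2026} study the role of dimension in retrieval. To our knowledge, Theorem~\ref{th:three} is the first bound for a constant encoding size that applies to any number of factors and is uniform in the noise level.

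\paragraph{The modality gap}
\citet{Liang2022} observed that the encodings of different modalities occupy separate regions. \citet{Cai2026} identify a term in the symmetric loss that rewards divergence between their laws. \citet{Mager2026} likewise attribute the gap to the loss, and propose negatives from both modalities as a remedy. Pooling the negatives is thus not our idea. Our contribution is to show that it changes which factors are learned. Input-dependent confidence appears as an explicit modelling choice in \citet{Kirchhof2023}.

\section{Discussion}\label{sec:discussion}

\paragraph{Implications and scope}
The surrogate objective of \citet{Daunhawer2023} reads each InfoNCE denominator as an estimate of entropy. With two encoders the denominator estimates a cross-entropy, and our results show that this difference can decide which factors are encoded. They do not contradict statements about the surrogate, but they show that such statements need not transfer to the symmetric loss. Where a narrow encoder trained with that loss discards sufficiently reliable style, the explanation must involve the batch size, the architecture or the optimizer. For the pooled loss, selection of content is a property of the objective.

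\paragraph{Limitations and outlook}
Theorem~\ref{th:three} is informative only when both the mutual information and $\log K$ exceed its bound, and we have not optimized the constant. We do not claim that gradient descent finds the encoders we construct. A factor of two separates Theorems~\ref{th:three} and~\ref{th:converse}, and our upper bound does not cover $k\le2$. Theorem~\ref{th:pool} is asymptotic and gives no rate. It assumes additive content noise, so it covers neither state-dependent noise nor occlusions that occur with fixed probability.

\section{Conclusion}

For the symmetric InfoNCE loss, three dimensions capture the information in $n$ factors with Gaussian perturbations up to $O(n\log n)$ nats, and this order is optimal. The encoding size therefore does not separate content from style. With negatives from both modalities it does: as the content noise vanishes, near-minimizers identify content up to an isometry, and the optimal loss reveals the number of content factors.

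\appendix
\section{Theory}\label{app:theory}

Constants may change from line to line. Unmarked expectations of critics are taken under $P$.

\subsection{Proof of Theorem~\ref{th:three}}

We first reduce the theorem to the construction of a conditional density. We then construct a rank and a confidence, and finally realize the resulting critic by two encoders.

\paragraph{Step 1.}
Let $\psi$ be a $P$-integrable critic with $\E_{P_\otimes}e^\psi\le1$. We claim that, for every $K$,
\begin{equation}\label{eq:excess}
\Sym^K(\psi)-\Sym^K(\iota)\le I(x_1;x_2)-\E\psi .
\end{equation}
For $K=\infty$ this is Jensen's inequality. Let $K$ be finite. Adding a nonnegative constant to $\psi$ leaves the left side unchanged and lowers the right side, so we may assume that $Q=e^\psi P_\otimes$ is a probability measure.

Draw an index $J$ uniformly from $\{1,\dots,K\}$, draw $(x_1,x_2^J)$ from $P$, and draw the other $x_2^j$ independently from the law of $x_2$. Consider also the experiment in which $(x_1,x_2^J)$ is drawn from $Q$ instead. The posterior of $J$ is the softmax of $\iota(x_1,x_2^j)$ in the first experiment and the softmax of $\psi(x_1,x_2^j)$ in the second. Hence the excess of \eqref{eq:nce} is the expected KL divergence between these posteriors. By the chain rule it is at most the divergence between the two experiments, which is $\KL(P\|Q)=I(x_1;x_2)-\E\psi$. The other direction is identical, and \eqref{eq:excess} follows.

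\paragraph{Step 2.}
The next lemma provides the rank $t$ and a width $w$, whose inverse is the confidence. It uses hierarchical random partitions \citep{Bartal1996} built from random balls \citep{Charikar1998}.

\begin{lemma}\label{lem:rank}
Let $z,\tz$ be random vectors in $\R^n$ with $r=(\E|\tz-z|^{4n})^{1/(4n)}\in(0,\infty)$. There are Borel functions $t:\R^n\to\R$ and $w:\R^n\to(0,\infty)$ such that:
\begin{enumerate}
\item[(a)] $\vol(t^{-1}(B))\le\vol(B)$ for every Borel set $B\subseteq\R$;
\item[(b)] $\E\big[(t(\tz)-t(z))^2/w(z)^2\big]\le2$ and $\E\log w(z)\le n\log(C\sqrt n\,r)$, with $C$ absolute;
\item[(c)] $t$ has polynomial growth, $\inf w>0$, and $\E\log^2w(z)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0,1,2,\dots$ put $R_\ell=2nr4^\ell$ and $r_\ell=r2^\ell$. At each level $\ell$ take an independent Poisson process of unit intensity on $\R^n\times[0,\infty)$, and regard its points as centres with arrival times. The level-$\ell$ \emph{label} of $y\in\R^n$ is the earliest arrival time of a centre within distance $R_\ell$ of $y$. Almost surely all labels are defined and all arrival times are distinct, so the points with a given label lie in one ball of radius $R_\ell$.

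Call $y$ \emph{padded} at level $\ell$ if the earliest centre within distance $R_\ell+r_\ell$ of $y$ lies within distance $R_\ell-r_\ell$. In that case the label is constant on the closed ball of radius $r_\ell$ around $y$. A fixed $y$ is padded with probability
\[
\Big(\frac{R_\ell-r_\ell}{R_\ell+r_\ell}\Big)^n\ge1-\frac{2nr_\ell}{R_\ell}=1-2^{-\ell}.
\]
Let $\Lambda(y)$ be the least $\ell\ge0$ such that $y$ is padded at every level $\ge\ell$. Then $\Pr(\Lambda(y)>\ell)\le2^{1-\ell}$. By Fubini's theorem we can fix a realization of the processes for which
\[
\Lambda(0)<\infty,\qquad\E\Lambda(z)\le4,\qquad\E\Lambda(z)^2<\infty ,
\]
where the expectations are now over $z$ only.

Since $\Lambda(0)<\infty$ and $r_\ell\to\infty$, any two points have the same labels at all sufficiently high levels. Order two points by their labels at the highest level where these differ. If all labels agree, order them by their first coordinates. This is a Borel total preorder $\preceq$ whose classes of tied points have volume zero. If two points share their labels at all levels $\ge\ell$, then so does every point between them. The volume between them is then at most $v_nR_\ell^n$, where $v_n\le(2\pi e/n)^{n/2}$ is the volume of the unit ball. Define
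\[
t(y)=\vol\{y':0\preceq y'\prec y\}-\vol\{y':y\preceq y'\prec0\},
\]
so that $|t(y)-t(y')|$ is the volume between $y$ and $y'$.

For (a) it suffices to treat an interval $B$. Let $A\subseteq t^{-1}(B)$ have finite positive volume, and draw $m$ independent uniform points from $A$. Ties have probability zero. By exchangeability, the part of $A$ between the first and the last of these points in the order has expected volume $\frac{m-1}{m+1}\vol(A)$. This volume never exceeds the length of $B$. Letting $m\to\infty$ proves (a).

Now let $\Lambda(y)<\infty$, let $y'\in\R^n$, and put $u=\max(1,|y'-y|/r)$. Let $\ell$ be the least integer $\ge\Lambda(y)$ with $2^\ell\ge u$. Then $2^\ell\le2^{\Lambda(y)+1}u$, and $y,y'$ share their labels at all levels $\ge\ell$. Therefore
\begin{equation}\label{eq:rank}
|t(y')-t(y)|\le v_nR_\ell^n\le w(y)\,u^{2n},\qquad w(y):=v_n\big(8nr\,4^{\Lambda(y)}\big)^n .
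\end{equation}
Where $\Lambda(y)=\infty$, set $w(y)=w(0)$. Taking $(y,y')=(z,\tz)$ and using $\E u^{4n}\le2$ and $\E\Lambda(z)\le4$ gives (b). Taking $y=0$ in \eqref{eq:rank} shows that $t$ has polynomial growth. The rest of (c) follows from the formula for $w$.
\end{proof}

\paragraph{Step 3.}
Let $\tilde p$ be the density of $\tz$, and define
\[
q(\tz\mid z)=\frac1{\sqrt{2\pi}\,w(z)}\exp\Big(-\frac{(t(\tz)-t(z))^2}{2w(z)^2}\Big),\qquad
\psi=\log q(\tz\mid z)-\log\tilde p(\tz).
\]
This is a critic because $z$ and $\tz$ are Borel functions of $x_1$ and $x_2$ respectively. By Lemma~\ref{lem:rank}(a), $\int q(y\mid z)\,dy\le1$, and so $\E_{P_\otimes}e^\psi\le1$. Since $I(x_1;x_2)=H(\tz)-H(\tz\mid z)$, Lemma~\ref{lem:rank}(b) gives
\begin{equation}\label{eq:value}
I(x_1;x_2)-\E\psi=-\E\log q(\tz\mid z)-H(\tz\mid z)\le n\log(C\sqrt n\,r)-H(\tz\mid z).
\end{equation}
Expanding the square, we obtain $\psi=\alpha(z)\cdot\beta(\tz)+a(z)+b(\tz)$ with
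\[
\alpha=\Big(\frac t{w^2},-\frac1{2w^2}\Big),\quad\beta=(t,t^2),\quad
a=-\frac{t^2}{2w^2}-\log(\sqrt{2\pi}\,w),\quad b=-\log\tilde p .
\]
Put $A=-a-|\alpha|^2/2$ and $B=-b-|\beta|^2/2$. The variable $b(\tz)$ is square integrable, because $\tilde p$ is bounded and $\Pr\big(\tilde p(\tz)<e^{-u}(1+|\tz|)^{-n-1}\big)\le C_ne^{-u}$ for all $u$. By Lemma~\ref{lem:rank}(c) and the moment assumption, so are $\alpha(z)$, $\beta(\tz)$, $A(z)$ and $B(\tz)$. For $L>0$ define
\[
g_1(x_1)=\big(\alpha(z),\;L+A(z)/L\big),\qquad g_2(x_2)=\big(\beta(\tz),\;-B(\tz)/L\big),
\]
with zeros appended if $k>3$. Then
\[
\simi(g_1(x_1),g_2(x_2))+\frac{L^2}2=\psi-\frac{(A(z)+B(\tz))^2}{2L^2}=:\psi_L .
\]
The constant $L^2/2$ does not affect the loss. We have $\psi_L\le\psi$, so \eqref{eq:excess} applies to $\psi_L$. Also $\E\psi_L\to\E\psi$ as $L\to\infty$. Together with \eqref{eq:value}, this proves (i).

\paragraph{Step 4.}
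For (ii), absorb $D$ into the mixing functions, so that $\tz=z+\eps$. Then Assumption~\ref{as:cont} holds and $H(\tz\mid z)>0$. Split the coordinates as evenly as possible into $\min(n,\lfloor(k-1)/2\rfloor)$ groups. Their sizes satisfy $n_j\le5\max(1,n/k)$. For group $j$, the quantity $r$ of Lemma~\ref{lem:rank} is at most $\sqrt{5n_j}$, because its $4n_j$-th power equals $\prod_{i=0}^{2n_j-1}(n_j+2i)$.

Apply the lemma to each group, and let $q$ be the product of the resulting functions from Step~3. It still integrates to at most one, and
\[
-\E\log q(\tz\mid z)\le\sum_jn_j\log(Cn_j)\le n\log_+(n/k)+C'n .
\]
The vectors $\alpha,\beta$ now have two coordinates per group, hence at most $k-1$ in total. The rest of Step~3 applies unchanged. \qed

\subsection{Proof of Theorem~\ref{th:converse}}

We use reverse hypercontractivity \citep{Borell1982} in the following form. If $X,Y$ are jointly Gaussian standard vectors with cross-covariance $\rho I_n$, where $0\le\rho<1$, then for all Borel sets $A,B$,
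\begin{equation}\label{eq:borell}
\Pr(X\in A,\,Y\in B)\ge\big(\Pr(X\in A)\Pr(Y\in B)\big)^{1/(1-\rho)} .
\end{equation}
We also need a version for measures of a known property of semi-algebraic relations \citep[cf.][]{Alon2005}. We prove it by the sampling method of \citet{Clarkson1987}.

\begin{lemma}\label{lem:rect}
Let $\alpha,\beta$ be independent random vectors in $\R^d$ with $\Pr(\alpha\cdot\beta>0)\ge\delta$, where $0<\delta\le\frac12$. There are Borel sets $A,B$ such that $a\cdot b>0$ on $A\times B$ and $\Pr(\alpha\in A)\Pr(\beta\in B)\ge\delta^{C_d}$.
\end{lemma}

\begin{proof}
Say that $b$ \emph{crosses} a tuple of at most $d$ vectors $v_i$ if $v_i\cdot b>0>v_j\cdot b$ for some $i,j$. The set of vectors crossing a tuple is a Boolean combination of at most $2d$ half-spaces, so these sets have VC dimension bounded in terms of $d$. By uniform convergence for VC classes, there is a set of $m\le\delta^{-C_d}$ vectors that meets every crossing set of $\beta$-probability greater than $\delta/2$. Add the coordinate vectors to it.

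The hyperplanes orthogonal to the chosen vectors cut $\R^d$ into closed pointed polyhedral cones, with at most $2(m+d)^{d-1}$ extreme rays in total. By Carath\'eodory's theorem, each $a\ne0$ is a combination with strictly positive coefficients of unit vectors on at most $d$ extreme rays of one cone. Assign $a$ to the first such tuple in a fixed enumeration. This gives at most $\delta^{-C_d}$ Borel classes $A_j$.

No chosen vector crosses any of these tuples, so $\beta$ crosses each with probability at most $\delta/2$. If $b$ does not cross the $j$-th tuple, then the sign of $a\cdot b$ is constant over $a\in A_j$. Let $B_j$ be the set of such $b$ for which the sign is positive. Then $\sum_j\Pr(\alpha\in A_j)\Pr(\beta\in B_j)\ge\delta/2$, and we take the largest term.
\end{proof}

In the rest of this subsection, constants depend only on $k$. Since $\Delta_\infty\ge0$, we may assume that $n$ is large. We reduce to one noise level, show that the critic is bounded on most independent pairs, and conclude by a covering argument.

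\paragraph{Step 1.}
The pair $(z,\tz/\sqrt{1+\sigma^2})$, where $\tz=x_2$, is exchangeable. It therefore suffices to bound the excess in the direction \eqref{eq:nce}. This excess equals
\[
\E_z\KL\big(\mathcal N(z,\sigma^2I_n)\,\|\,q(\cdot\mid z)\big),\qquad
q(y\mid z)\propto\tilde p(y)\,e^{\simi(g_1(z),g_2(y))},
\]
where $\tilde p$ is the density of $\tz$. Put $\theta^2=(\log n)/n$ and write $z=z_0+(\sigma/\theta)z'$, with independent $z'\sim\mathcal N(0,I_n)$ and $z_0\sim\mathcal N(0,(1-\sigma^2/\theta^2)I_n)$. Fix a value of $z_0$ for which the conditional mean of the divergence is at most its overall mean. Translate both variables by $-z_0$ and rescale them by $\theta/\sigma$.

We are now in the model with $\sigma=\theta$, and $z,\tz,\tilde p,P,\iota$ refer to that model. The transformed $q$ defines a critic $\psi=\log(q/\tilde p)$ that satisfies
\begin{equation}\label{eq:lowrank}
\psi(z,y)=\alpha(z)\cdot\beta(y),\qquad\int e^{\psi(z,y)}\tilde p(y)\,dy=1\quad\text{for all }z,
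\end{equation}
with $\alpha,\beta$ taking values in $\R^d$, $d=k+2$. The two extra coordinates hold the terms that depend on only one variable. The mean divergence equals $\E\iota-\E\psi$, and $\E\iota=\frac n2\log(1+\theta^{-2})\ge\frac n2\log(n/\log n)$. It remains to show that $\E\psi\le Cn$, and we may assume $\E\psi\ge0$.

\paragraph{Step 2.}
The log density ratio of a bivariate Gaussian with correlation $\rho$ has variance $\rho^2$. Hence $\Var\iota\le n$ and $\E\iota^2\le n^4$. Also $\E(\psi-\iota)_+\le\E e^{\psi-\iota}=1$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:event}
\E[\psi_+\mathbf 1_E]\le1+n^2P(E)^{1/2}.
\end{equation}
In particular $\E|\psi|\le2\E\psi_+\le4n^2$.

Suppose that $P_\otimes(\psi>M)\ge n^{-8}$ for some $M>0$. Lemma~\ref{lem:rect}, applied to $(\alpha,-M)$ and $(\beta,1)$, gives a rectangle of $P_\otimes$-measure at least $n^{-C}$ on which $\psi>M$. The correlation is $\rho=(1+\theta^2)^{-1/2}\le1-\theta^2/4$. By \eqref{eq:borell}, the rectangle has $P$-measure at least $n^{-4C/\theta^2}=e^{-4Cn}$. Markov's inequality now gives $M\le4n^2e^{4Cn}$. The same argument applies to $-\psi$. Thus, for $M=e^{C'n}$ with $C'$ large enough,
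\[
P_\otimes(|\psi|>M)\le2n^{-8}.
\]

\paragraph{Step 3.}
By Markov's inequality there is a set $G$ with $\Pr(z\notin G)\le3n^{-4}$, on which $\alpha$ is bounded, such that $\Pr(|\psi(u,\tz)|>M)\le n^{-4}$ for each fixed $u\in G$. Choose $u_1,\dots,u_m\in G$, with $m\le d$, so that the vectors $\alpha(u_i)$ form a basis of the span of $\alpha(G)$ whose volume is at least half the supremum over all such choices. By Cramer's rule, every $\alpha(u)$ with $u\in G$ has coordinates in $[-2,2]$ in this basis. The set
\[
G'=\{y:\max_i|\psi(u_i,y)|\le M\}
\]
satisfies $\Pr(\tz\notin G')\le dn^{-4}$.

Partition $[-2,2]^m$ into boxes of side at most $1/(dM)$. This splits $G$ into $N\le(4dM+1)^d$ nonempty classes, from which we choose representatives $u^{(1)},\dots,u^{(N)}$. For $y\in G'$, the function $\psi(\cdot,y)$ varies by at most $1$ on each class. On $G\times G'$ we therefore have
\[
\psi(z,\tz)\le1+\log\Big(1+\sum_{j=1}^Ne^{\psi(u^{(j)},\tz)}\Big).
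\]
The right side is positive everywhere. By \eqref{eq:lowrank} and Jensen's inequality, its expectation is at most $1+\log(1+N)\le Cn$. By \eqref{eq:event}, the complement of $G\times G'$ contributes at most $1+\sqrt{d+3}$ to $\E\psi$. Hence $\E\psi\le Cn$. \qed

\subsection{Proof of Corollary~\ref{cor:style}}

By Theorem~\ref{th:three}(ii), $\Delta_\infty\le n\log n+Cn+1$. Subtract a function of $x_1$ from the similarity to obtain a critic $\psi$ such that $e^{\psi(x_1,\cdot)}$ has mean one under the law of $x_2$. Both directions have nonnegative excess, so $\E(\iota-\psi)\le2\Delta_\infty$. Since $\E(\psi-\iota)_+\le\E e^{\psi-\iota}\le1$, we get $\E(\iota-\psi)_+\le2\Delta_\infty+1$.

By independence, $\iota=\iota_c+\iota_s$, where the two terms are the log density ratios of $(c,\tc)$ and $(s,\ts)$. The pair $(x_1,x_2')$ has density $e^{\iota_c}$ with respect to $P_\otimes$. Hence $\psi'=\psi(x_1,x_2')$ satisfies $\E(\psi'-\iota_c)_+\le\E e^{\psi'-\iota_c}\le1$. Finally, $S=\psi-\psi'$, so
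\[
I_s-S=(I_s-\iota_s)+(\iota-\psi)+(\psi'-\iota_c).
\]
The variable $\iota_s$ has mean $I_s$ and variance at most $n_s$. Thus $\E(I_s-S)_+\le\sqrt{n_s}+2\Delta_\infty+2$, which is the first claim. The second follows from Markov's inequality, because $I_s\to\infty$ as $\tau\to0$. \qed

\subsection{Proof of Theorem~\ref{th:pool}}

We compare the loss with an entropy, show that aligned encoders are close to Sobolev functions of content, and identify the limit. The passage from differences to derivatives follows the approach of \citet{BBM2001}.

Write $d=n_c$, $U=g_1(x_1)$, $V=g_2(x_2)$ and $\cE=\E|U-V|^2$. Let $T$ equal $U$ or $V$ according to an independent fair coin, and let $N\sim\mathcal N(0,I_k/2)$ be independent of everything else. Throughout, $\sigma$ is small, and constants depend on $k$ and the latent distributions but not on $\sigma$ or the encoders.

\paragraph{Step 1.}
Let $\phi_v$ be the density of $\mathcal N(0,vI_k)$. Since $\phi_1=\phi_{1/2}*\phi_{1/2}$, Jensen's inequality gives $\int\log(\phi_1*\mu)\,d\mu\ge-H(\phi_{1/2}*\mu)$ for every probability measure $\mu$ with finite second moment. Apply this to $\mu_K$. By concavity of entropy and $\E\mu_K=\mu_\infty$,
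\begin{equation}\label{eq:lower}
\Pool^K(g_1,g_2)\ge\tfrac12\cE-H(T+N)+\tfrac k2\log2\pi .
\end{equation}

For an upper bound on the infimum, put $j=\min(k,d)$ and take $U=c_{1:j}/\sigma$ and $V=\tc_{1:j}/\sigma$, with zeros appended. Then $\cE=j$. The anchor and its partner contribute at most $1/K$ to the inner integral in \eqref{eq:pool}. Jensen's inequality over the other pairs gives
\[
\Pool^K\le\tfrac j2+\E\log\big(1/K+(2\pi\sigma^2)^{j/2}p_\sigma(\sigma T_{1:j})\big),
\]
where $p_\sigma$ is the density of $c_{1:j}$ convolved with a probability measure that tends weakly to the point mass at zero. The functions $p_\sigma$ are uniformly bounded and $K\sigma^j\to\infty$. Hence
\begin{equation}\label{eq:upper1}
\inf\Pool^K\le j\log\sigma+C .
\end{equation}
If $k=d$, then $p_\sigma(\sigma T)\to p(c)$ almost surely. The reverse Fatou lemma yields
\begin{equation}\label{eq:upper2}
\inf\Pool^K\le\tfrac k2\log(2\pi e\sigma^2)-H(c)+o(1).
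\end{equation}

\paragraph{Step 2.}
Consider arbitrary encoders. Let $\bar U(c)=\E[U\mid c]$. For $y\in\R^d$, let $G(c,y)$ be the conditional mean of $g_2(f_2(y,\ts,m_2))$ given $c$. Put
\[
\bar V=G(c,\tc),\qquad\cV=\E|U-\bar U|^2+\E|V-\bar V|^2=\sum_{i=1}^2\E\Var(g_i(x_i)\mid c,\tc).
\]
Condition on $(c,\eps)$, average over $m_1,m_2$, and apply Assumption~\ref{as:style} to each coordinate. This gives $2\E\langle U-\bar U,V-\bar V\rangle\le\rho\cV$, and hence
\begin{equation}\label{eq:split}
\cE\ge\E|\bar U-\bar V|^2+(1-\rho)\cV .
\end{equation}

We next show that $G$ varies little in its first argument. Suppose two laws $\nu,\nu'$ are at total variation distance at most $\eta\le\frac12$, and let $\delta$ be the distance between the means of a function $h$ under them. Centre $h$ at the midpoint of these means and apply the Cauchy--Schwarz inequality with respect to $|\nu-\nu'|\le\nu+\nu'$. We get $\delta^2\le2\eta(\Var_\nu h+\Var_{\nu'}h+\delta^2/2)$, so $\delta^2\le4\eta(\Var_\nu h+\Var_{\nu'}h)$.

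Let $\kappa$ be any measure of bounded support that is dominated by the law of $\eps$, meaning that it gives no set more mass. By the last inequality, uniform continuity in Assumption~\ref{as:style}, and $\inf p>0$,
\begin{equation}\label{eq:tv}
\iiint|G(y-\sigma e,y)-G(y-\sigma e',y)|^2\,\kappa(de)\,\kappa(de')\,dy\le\eta_\sigma\cV .
\end{equation}
The integral runs over $y-\sigma e,\,y-\sigma e'\in\Omega$, and $\eta_\sigma\to0$ depends on $\kappa$ but not on the encoders.

Since the law of $\eps$ is not singular, we can choose such a $\kappa\ne0$ with a bounded density. Compare $\bar U(y-\sigma e)$ with $\bar U(y-\sigma e')$ through the two values of $G$ in \eqref{eq:tv}. By \eqref{eq:split} and \eqref{eq:tv}, the integral of their squared distance over the same domain is at most $C\cE$. Under $\kappa\otimes\kappa$, the difference $e-e'$ has a continuous density that is positive at zero. Consequently there is a constant $a>0$ with
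\begin{equation}\label{eq:nonlocal}
\sigma^{-d}\iint_{c,c'\in\Omega,\ |c-c'|\le a\sigma}|\bar U(c)-\bar U(c')|^2\,dc\,dc'\le C\cE .
\end{equation}

Let $\chi$ be a smooth probability density with compact support in $\Omega$, let $\lambda=a\sigma/\operatorname{diam}\Omega$, and set
\[
W(c)=\int\bar U\big((1-\lambda)c+\lambda b\big)\chi(b)\,db .
\]
By convexity, the argument of $\bar U$ lies in $\Omega$ and within $a\sigma$ of $c$. Change variables, differentiate the kernel, and use $\int\nabla\chi=0$ to obtain
\[
|W(c)-\bar U(c)|+\sigma|DW(c)|\le C\sigma^{-d}\int_{c'\in\Omega,\ |c-c'|\le a\sigma}|\bar U(c')-\bar U(c)|\,dc' .
\]
With the Cauchy--Schwarz inequality, \eqref{eq:split} and \eqref{eq:nonlocal}, this gives
\begin{equation}\label{eq:sobolev}
\E|T-W(c)|^2+\sigma^2\int_\Omega|DW|^2\le C\cE .
\end{equation}

\paragraph{Step 3.}
The Poincar\'e inequality holds on every bounded convex subset of $\R^d$ with constant at most $C_d$ times the squared diameter. Applying it on $\Omega$ and using \eqref{eq:sobolev} gives $\Var T\le C\cE/\sigma^2$. Since Gaussians maximize entropy for a given variance,
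\[
H(T+N)\le k\log(1/\sigma)+\tfrac k2\log(1+\cE)+C .
\]
Alternatively, let $J$ be the cell containing $c$ in a cubic grid of side $\sigma$. It takes at most $C\sigma^{-d}$ values. The Poincar\'e inequality on the intersection of each cell with $\Omega$ gives $\E\Var(T\mid J)\le C\cE$. Since $H(T+N)\le H(T+N\mid J)+\log(C\sigma^{-d})$,
\[
H(T+N)\le d\log(1/\sigma)+\tfrac k2\log(1+\cE)+C .
\]
Substituting the smaller bound into \eqref{eq:lower} yields
\[
\Pool^K(g_1,g_2)\ge\min(k,d)\log\sigma+\tfrac12\cE-\tfrac k2\log(1+\cE)-C .
\]
With \eqref{eq:upper1}, this proves the first claim of (i). It also shows that $\cE$, and hence $\cV$, is bounded along near-minimizers.

\paragraph{Step 4.}
From now on $k=d$, and the encoders are as in (ii). Translate both by the same vector so that $\E W(c)=0$. By \eqref{eq:sobolev}, $\sigma W$ is bounded in the Sobolev space $W^{1,2}(\Omega;\R^d)$. By Rellich's theorem, every sequence $\sigma\to0$ has a subsequence along which $\sigma W$ converges in $L^2$ to some $F\in W^{1,2}$. We work along this subsequence. The variables $\sigma U$, $\sigma V$, $\sigma\bar U$ and $\sigma(T+N)$ all converge to $F(c)$ in $L^2$.

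For any square-integrable $Y$ in $\R^d$ we have $H(Y)=\frac d2\log2\pi+\frac12\E|Y|^2-\KL(Y\|\mathcal N(0,I_d))$. Lower semicontinuity of the KL divergence therefore gives
\begin{equation}\label{eq:usc}
\limsup\big(H(T+N)+d\log\sigma\big)\le H(F(c)).
\end{equation}
We claim also that
\begin{equation}\label{eq:lsc}
\liminf\E|\bar U-\bar V|^2\ge\E|DF(c)|^2 .
\end{equation}
Fix a large $R$, and let $\kappa$ be the law of $\eps$ restricted to $\{|e|\le R\}$. Let $\xi(e)=(e-m_R)\mathbf 1_{|e|\le R}$, with $m_R$ chosen so that $\E\xi(\eps)=0$. Then $\Sigma_R:=\E[\xi(\eps)\eps^\top]=\E[\xi(\eps)\xi(\eps)^\top]$ tends to $I_d$ as $R\to\infty$. For $\Phi\in C_c^\infty(\Omega;\R^{d\times d})$, define the test vector $\zeta=\Phi(\tc)\xi(\eps)/p(c)$.

For small $\sigma$, the substitution $y=c+\sigma e$ gives
\[
\E\langle\bar V,\zeta\rangle=\iint\langle G(y-\sigma e,y),\Phi(y)\xi(e)\rangle\,\kappa(de)\,dy .
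\]
Because $\int\xi\,d\kappa=0$, we may subtract $G(y-\sigma e',y)$ from the first factor and average over $e'$. Then \eqref{eq:tv} shows that $\E\langle\bar V,\zeta\rangle\to0$. Using $\int\xi\,d\kappa=0$ again, and integrating by parts in the limit,
\[
-\E\langle\bar U,\zeta\rangle=-\iint\Big\langle\sigma\bar U(c),\frac{\Phi(c+\sigma e)-\Phi(c)}\sigma\,\xi(e)\Big\rangle\kappa(de)\,dc
\;\longrightarrow\;\int_\Omega\langle DF,\Phi\Sigma_R\rangle .
\]
Finally, $\E|\zeta|^2\to\int_\Omega\langle\Phi,\Phi\Sigma_R\rangle/p$. Insert these three limits into $\E|\bar U-\bar V|^2\ge2\E\langle\bar V-\bar U,\zeta\rangle-\E|\zeta|^2$. Letting $R\to\infty$ and then $\Phi\to p\,DF$ in $L^2$ proves \eqref{eq:lsc}.

Combining \eqref{eq:lower}, \eqref{eq:upper2}, \eqref{eq:split}, \eqref{eq:usc} and \eqref{eq:lsc}, we arrive at
\begin{equation}\label{eq:limit}
H(c)+\tfrac12\big(\E|DF(c)|^2-d\big)+\tfrac{1-\rho}2\limsup\cV\le H(F(c)).
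\end{equation}

\paragraph{Step 5.}
It remains to show that $F$ is an isometry. Up to a null set, $\Omega$ is a countable disjoint union of Borel sets on each of which $F$ and $DF$ agree with a Lipschitz map and its derivative. The area formula applies on these sets; see \citet{Evans1992} for both facts. By \eqref{eq:limit}, $F(c)$ has finite entropy and hence a density $q$. The area formula then implies that $\det DF\ne0$ on a set $\Omega_0\subseteq\Omega$ of full measure, which we take inside the above union, and that for almost every $u$,
\[
q(u)=\sum_{c\in\Omega_0:\,F(c)=u}\frac{p(c)}{|\det DF(c)|}.
\]
Thus $q(F(c))\ge p(c)/|\det DF(c)|$ almost surely, with equality exactly when $c$ is the only preimage of $F(c)$ in $\Omega_0$. Applying $\log x\le(x^2-1)/2$ to the singular values of $DF$, we obtain
\begin{equation}\label{eq:area}
H(F(c))\le H(c)+\E\log|\det DF(c)|\le H(c)+\tfrac12\big(\E|DF(c)|^2-d\big).
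\end{equation}
Comparison with \eqref{eq:limit} shows that $\cV\to0$ and that both inequalities in \eqref{eq:area} are equalities. Hence $F$ is injective on a set of full measure and $DF$ is orthogonal almost everywhere.

We finish with the standard argument for Lipschitz maps that preserve volume. Since $\Omega$ is convex, $F$ has a $1$-Lipschitz representative, and by the area formula it preserves the volume of Borel sets. The image of a closed ball $B(x,r)\subset\Omega$ is thus a compact subset of $B(F(x),r)$ of full volume, so it is that whole ball. Let $x,x'$ be close enough that the closed balls of radius $r=|x-x'|/2$ around them lie in $\Omega$. These balls overlap in a null set, and so do their images. Therefore $|F(x)-F(x')|\ge2r=|x-x'|$. So $F$ preserves distances locally. As $\Omega$ is connected, $F(c)=Qc+b$ with $Q$ orthogonal.

Every sequence $\sigma\to0$ has a subsequence with these properties, which proves the two limits in (ii). Along the same subsequences, \eqref{eq:lower}, \eqref{eq:split} and \eqref{eq:usc}--\eqref{eq:lsc} give the lower bound matching \eqref{eq:upper2}, which completes (i). Finally, let $V'=g_2(x_2')$. Then $\E|V-V'|^2\le2\cV\to0$ and
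\[
|S|\le|V-V'|\,\big(|U-V|+\tfrac12|V-V'|\big).
\]
Since $\cE$ is bounded, the Cauchy--Schwarz inequality gives $\E|S|\to0$. \qed

\end{document}
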